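# A SHORT PROOF THAT NON-NASH PROFILES ARE UNSTABLE UNDER LEARNING WITH EXPERIMENTATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A common defense of Nash equilibrium is that people who play a game many times come to know how their rivals play. In an extensive-form game this defense is incomplete, because play reveals nothing about information sets that are not reached. Learning may then stop at a self-confirming equilibrium that is not Nash (Fudenberg and Levine, 1993a; Fudenberg and Kreps, 1995).

Fudenberg and Kreps (1994), hereafter FK, show that enough experimentation rules this out. Their players have asymptotically empirical beliefs, are asymptotically myopic, and experiment rarely but persistently. Each also applies two statistical tests to the history, an arc-frequency test and an own-action-independence test. The main theorem of FK, their Proposition 7.1, says that every non-Nash profile is then unstable. This paper gives a shorter proof, which also shows that the arc-frequency tests can be dropped from the hypotheses.

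The difficulty is to show that each information set that a player could reach by deviating is in fact reached infinitely often. FK do this with the two tests run by the deviating player. They pass through that player's beliefs to control the moves of his rivals, and they carry a three-part induction hypothesis from each of his information sets to the next. We instead use, at every arc of the tree, the own-action-independence test of *the player who moves there*. With its denominators cleared, this test is one inequality among four counts, and it has the same form at all arcs. One cancellation handles a rival's move, and another handles the deviator's own move. Beliefs play no part in this step.

The other two steps are shorter as well. One bound on empirical frequencies replaces FK's separate probabilistic arguments for nonexperimental play and for experiments. A term-by-term comparison of outcome probabilities replaces their compactness argument in the space of beliefs, and gives an explicit radius of instability.

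The overall plan, the notion of relevance, and the count of rarely taken actions in Section 4 are due to FK. We use none of their results, and we know of no proof of their theorem other than the original. Fudenberg and Levine (1993b) and Fudenberg and He (2026) also obtain Nash equilibrium from experimentation, but for steady states of large populations of patient Bayesian agents. Their theorems do not cover the behavior rules studied here.

Section 2 gives the model. Sections 3 to 5 prove one lemma each, and Section 6 assembles the theorem. That section also proves the converse, which FK sketch. Section 7 explains why we stop at profiles: FK's companion statement about outcomes does not hold as stated.

## 2. Preliminaries

### 2.1. The stage game

The stage game is finite and has perfect recall. Nature moves only at the start, choosing the initial node $w$ with probability $\phi(w)$. The information set containing node $x$ is $h(x)$, player $i$'s information sets form $H^i$, and the actions at $h$ form $A(h)$. Different information sets have disjoint sets of actions. The node that follows action $a$ at $x$ is written $(x,a)$.

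A behavior strategy profile $\pi$ gives each action a probability $\pi(a)$. The probability $\rho(z|\pi)$ of a terminal node $z$ is the product of $\phi(w)$ and the numbers $\pi(a)$ along the path from $w$ to $z$. Player $i$'s payoff is $u^i(\pi)=\sum_z u^i(z)\rho(z|\pi)$. No path contains more than $L$ actions.

### 2.2. Histories, behavior, and beliefs

The game is played at dates $t=1,2,\ldots$, and all players see the history $\zeta_t=(z_1,\ldots,z_{t-1})$ of terminal nodes. A *learning model* specifies three things for each player $i$, as functions of $\zeta_t$:

- the behavior strategy $\hat\pi^i_t$ that he uses;
- his beliefs $\gamma^i_t$, a probability distribution over his rivals' profiles $\pi^{-i}$;
- whether his statistical tests have *rejected* by date $t$. Rejection is permanent.

We suppress the argument $\zeta_t$. Given $\zeta_t$, the node $z_t$ has distribution $\rho(\cdot|\hat\pi_t)$, and this defines the probability $\mathbf P$ on infinite histories. For beliefs $\gamma$, put $u^i(\pi^i,\gamma)=\int u^i(\pi^i,\pi^{-i})\,\gamma(\mathrm d\pi^{-i})$.

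Let $\kappa_t(\cdot)$ be the number of times a node, information set, or action occurs before date $t$. Let $\ell^i(v)$ be the last action of player $i$ on the path to node $v$. If there is none, put $\ell^i(v)=\emptyset$ and $\kappa_t(\emptyset)=t-1$. By perfect recall, all nodes of an information set $h\in H^i$ have the same last action $\ell^i(h)$, and so

$$\kappa_t(h)\le\kappa_t(\ell^i(h)).\tag{2.1}$$

### 2.3. The assumptions of Fudenberg and Kreps

The following conditions on player $i$ are those of FK's Sections 4 to 6. The first applies to infinite histories on which he never rejects. The others apply at every date and history at which he has not yet rejected. The constants and numerical sequences may depend on the player.

**Definition.** *Beliefs are **strongly asymptotically empirical** if, for every rival's information set $h$ that is reached infinitely often, every $a\in A(h)$, and every $e>0$,*

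$$\gamma^i_t\big(\{\pi^{-i}:|\pi^{-i}(a)-\kappa_t(a)/\kappa_t(h)|<e\}\big)\to1 .$$

**Definition.** *Behavior is **asymptotically myopic with experience-time limitations on experimentation** if there are positive numbers $\epsilon_t\to0$, nondecreasing nonnegative integers $\eta_k=o(k)$, and a "nonexperimental" behavior rule $\check\pi^i_t$ with two properties. First,*

$$u^i(s^i,\gamma^i_t)-u^i(\check\pi^i_t,\gamma^i_t)\le\epsilon_t\quad\text{for every pure strategy }s^i.\tag{2.2}$$

*Second, at each $h\in H^i$, $\hat\pi^i_t$ is a mixture that puts some weight $\alpha\in[0,1]$ on $\check\pi^i_t$ and any remaining weight on actions with $\kappa_t(a)\le\eta_{\kappa_t(h)}$. The weight may depend on $h$ and $\zeta_t$.*

**Definition.** *Behavior satisfies the **modified minimum experience-time experimentation condition (MME)** if there are $\beta>0$, nondecreasing nonnegative integers $\nu_k\to\infty$ with $\nu_k=o(k)$, and nonincreasing positive numbers $\delta_k\to0$ with the following property. Suppose that $h\in H^i$ and*

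*(a) for $h'=h$ and for every $h'\in H^i$ that precedes $h$, we have $\kappa_t(h')\ge k\delta_k$, where $k=\kappa_t(\ell^i(h'))$;*

*(b) the set $\{a\in A(h):\kappa_t(a)<\nu_{\kappa_t(h)}\}$ is nonempty.*

*Then $\hat\pi^i_t$ gives the set in (b) probability at least $\beta$.*

**Definition.** *Player $i$ runs an **own-action-independence test** if, for some numbers $c_n\ge0$ with $\liminf_n c_n>0$,*

$$\kappa_t((x,a))\,\kappa_t(h)\ \ge\ c_{\kappa_t(x)}\,\kappa_t(x)\,\kappa_t(a)\qquad\text{for all }x\in h\in H^i,\ a\in A(h).\tag{2.3}$$

*He runs an **arc-frequency test** if, for some such sequence and some $\gamma^*\in(0,1)$, at each arc $(x,a)$ of a rival $\gamma^i_t$ gives probability at least $1-\gamma^*$ to*

$$\{\pi^{-i}:\kappa_t((x,a))\ge c_{\kappa_t(x)}\,\kappa_t(x)\,\pi^{-i}(a)\}.$$

FK write (2.3) and condition (a) with ratios. We have cleared the denominators, so that no convention about $0/0$ is needed.

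Call a model *admissible* if every player satisfies the first three definitions and runs an own-action-independence test. FK's class consists of the admissible models in which every player also runs an arc-frequency test.

**Definition.** *Given a profile $\pi_*$, let $\Lambda_\epsilon$ be the event that no player ever rejects and $\|\check\pi_t-\pi_*\|<\epsilon$ for all $t$, in the sup norm. The profile is **unstable** for a class of models if there is an $\epsilon>0$ such that $\mathbf P(\Lambda_\epsilon)=0$ in every model of the class. It is **locally stable** if, in some model of the class, there is positive probability that no player ever rejects and $\check\pi_t\to\pi_*$.*

## 3. Relevant paths

In this section and the next two, fix a profile $\pi_*$ and a player $i$. Let $m$ be the smallest positive value of $\pi_*(a)$.

Call a path from an initial node $w$ to a terminal node *relevant* if $\phi(w)>0$ and $\pi_*(a)>0$ for each action $a$ that a rival of $i$ takes along it. For $\theta\in(0,1)$, let

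$$G_\theta=\{\pi^{-i}:\pi^{-i}(a)\ge\theta\pi_*(a)\text{ for every rival's action }a\text{ on a relevant path}\}.$$

These lower bounds are all that player $i$ needs in order to recognize a profitable deviation.

**Lemma 3.1.** *Let $u^i$ take values in $[0,1]$, let $s^i$ be a pure strategy, and put $g=u^i(s^i,\pi_*^{-i})-u^i(\pi_*)$. If $\pi^i(a)\ge\theta\pi_*(a)$ for all of $i$'s actions, then for any beliefs $\gamma$,*

$$1+u^i(s^i,\gamma)-u^i(\pi^i,\gamma)\ \ge\ \gamma(G_\theta)\,\theta^L(1+g).$$

*Proof.* For $\pi^{-i}\in G_\theta$ and every $z$,

$$\rho(z|s^i,\pi^{-i})\ge\theta^L\rho(z|s^i,\pi_*^{-i})\quad\text{and}\quad\rho(z|\pi^i,\pi^{-i})\ge\theta^L\rho(z|\pi_*).$$

If the path to $z$ is relevant, this follows factor by factor; otherwise both right-hand sides are zero. Multiply the first inequality by $u^i(z)$ and the second by $1-u^i(z)$, add them, and sum over $z$:

$$1+u^i(s^i,\pi^{-i})-u^i(\pi^i,\pi^{-i})\ge\theta^L(1+g).$$

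Outside $G_\theta$ the left-hand side is nonnegative. Integrate with respect to $\gamma$. ∎

## 4. Behavior at information sets that are reached infinitely often

Fix an admissible model. Let $r_k$ be the largest of all the players' numbers $\eta_k$ and $\nu_k$, so that $r_k$ is nondecreasing and $r_k=o(k)$. The *rare* actions at $h$ at date $t$ are

$$R_t(h)=\{b\in A(h):\kappa_t(b)\le r_{\kappa_t(h)}\}.$$

Every experiment that is permitted, and every experiment that is required, uses a rare action.

**Lemma 4.1.** *Almost surely, for every $h$ that is reached infinitely often and every $a\in A(h)$,*

$$\liminf_t\frac{\kappa_t(a)}{\kappa_t(h)}\ \ge\ \liminf_t\hat\pi_t\big(\{a\}\cup R_t(h)\big).\tag{4.1}$$

*Proof.* Put $p_t=\hat\pi_t(\{a\}\cup R_t(h))$. Let $X_t$ indicate that $h$ is reached at date $t$, and let $Y_t$ indicate that an action in $\{a\}\cup R_t(h)$ is taken at date $t$. Since $\mathbf E[Y_t-p_tX_t\,|\,\zeta_t]=0$, the partial sums of

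$$\sum_t\frac{Y_t-p_tX_t}{1+\kappa_t(h)}$$

form a martingale. A term is zero when $h$ is not reached, and is at most $1/k$ in absolute value on the $k$th visit. So the martingale has second moments at most $\sum_k k^{-2}$, and it converges almost surely. When $\kappa_t(h)\to\infty$, Kronecker's lemma[1] gives

$$\sum_{n<t}p_nX_n=\sum_{n<t}Y_n+o(\kappa_t(h)).$$

Before date $t$, each action is taken while rare at most $1+r_{\kappa_t(h)}$ times. Therefore

$$\sum_{n<t}Y_n\le\kappa_t(a)+|A(h)|\,(1+r_{\kappa_t(h)})=\kappa_t(a)+o(\kappa_t(h)).$$

Combine the last two displays and divide by $\kappa_t(h)=\sum_{n<t}X_n$. ∎

On $\Lambda_\epsilon$, the limitation on experiments gives

$$\hat\pi_t(\{a\}\cup R_t(h))\ge\alpha\check\pi_t(a)+1-\alpha\ge\check\pi_t(a)>\pi_*(a)-\epsilon .$$

So almost surely on $\Lambda_\epsilon$,

$$\liminf_t\frac{\kappa_t(a)}{\kappa_t(h)}\ge\pi_*(a)-\epsilon\quad\text{whenever }a\in A(h)\text{ and }\kappa_t(h)\to\infty.\tag{4.2}$$

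> [1] We use two textbook facts (see Durrett, 1991). A martingale with bounded second moments converges almost surely. If the numbers $b_t>0$ are nondecreasing, $b_t\to\infty$, and $\sum_t y_t/b_t$ converges, then $\sum_{n\le t}y_n=o(b_t)$.

## 5. Reaching the nodes on relevant paths

Write $\ell$ for $\ell^i$. Along a given history, write $f\gtrsim f'$ if there is a $c>0$ such that $f_t\ge cf'_t$ for all large $t$.

**Lemma 5.1.** *Let $0<\epsilon<m$. Almost surely on $\Lambda_\epsilon$, every node $v$ on a relevant path satisfies*

$$\kappa(v)\gtrsim\kappa(\ell(v))\to\infty.\tag{5.1}$$

In words, $i$ takes his last action on the way to $v$ infinitely often, and a nonvanishing fraction of those plays pass through $v$.

*Proof.* Fix a history in $\Lambda_\epsilon$ on which (4.1) and (4.2) hold and $\kappa_t(w)/t\to\phi(w)$ for each initial node $w$. By Section 4 and the strong law of large numbers, this discards only a null set.

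We use induction along the path. At its initial node, (5.1) holds because $\phi(w)>0$. Suppose it holds up to and including $x$. Let $v=(x,a)$ be the next node, and put $h=h(x)$. Since $\kappa_t(h)\ge\kappa_t(x)\to\infty$, the test (2.3) of the player who moves at $x$ gives

$$\kappa(v)\,\kappa(h)\gtrsim\kappa(x)\,\kappa(a).\tag{5.2}$$

*If a rival moves at $x$,* then $\pi_*(a)\ge m>\epsilon$, so $\kappa(a)\gtrsim\kappa(h)$ by (4.2). Cancelling in (5.2) leaves $\kappa(v)\gtrsim\kappa(x)$. Since $\ell(v)=\ell(x)$, this proves (5.1) for $v$.

*If $i$ moves at $x$,* then $\kappa(x)\gtrsim\kappa(\ell(x))\ge\kappa(h)$ by (2.1). Cancelling in (5.2) leaves $\kappa(v)\gtrsim\kappa(a)$. Since $\ell(v)=a$, it remains to show that $\kappa_t(a)\to\infty$.

Suppose that $\kappa_t(a)$ is bounded. Then condition (b) of MME holds at $h$ for all large $t$, because $\nu_k\to\infty$. So does condition (a): by perfect recall, each $h'$ named there contains a node $x'$ on the path up to $x$, so $\kappa(h')\ge\kappa(x')\gtrsim\kappa(\ell(h'))\to\infty$, while $\delta_k\to0$. Hence $\hat\pi_t(R_t(h))\ge\beta$ for all large $t$. Now (4.1) gives $\kappa(a)\gtrsim\kappa(h)\to\infty$, a contradiction. ∎

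## 6. Stability of strategy profiles

**Proposition 6.1.** *A profile $\pi_*$ that is not a Nash equilibrium is unstable for the class of admissible models. In particular, it is unstable for FK's class, which is their Proposition 7.1.*

*Proof.* Some player $i$ has a pure strategy $s^i$ that gains $g>0$ against $\pi_*$. We may take his payoffs to lie in $[0,1]$, since a positive affine change of payoffs only rescales $g$ and the numbers $\epsilon_t$. Put

$$\theta=(1+g)^{-1/(2L)}\quad\text{and}\quad\epsilon=(1-\theta)m/2 .$$

These numbers do not depend on the model, and $\pi_*(a)-\epsilon>\theta\pi_*(a)$ whenever $\pi_*(a)>0$. Thus on $\Lambda_\epsilon$ we have $\check\pi_t(a)\ge\theta\pi_*(a)$ for all $a$ and $t$.

By Lemma 5.1, almost surely on $\Lambda_\epsilon$ every information set on a relevant path is reached infinitely often. Then (4.2) and strong asymptotic empiricism give $\gamma^i_t(G_\theta)\to1$. By (2.2) and Lemma 3.1,

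$$1+\epsilon_t\ \ge\ \gamma^i_t(G_\theta)\,\theta^L(1+g)\ \to\ \sqrt{1+g}>1 .$$

This is impossible, because $\epsilon_t\to0$. Hence $\mathbf P(\Lambda_\epsilon)=0$. ∎

This completes the proof of the main theorem. Its converse is FK's Proposition 7.2. We borrow from their sketch the idea of passing to an event on which the laws of large numbers hold uniformly. Like theirs, the model is built only to establish existence.

**Proposition 6.2.** *Every Nash equilibrium $\pi_*$ is locally stable for FK's class.*

*Proof.* Let $\pi_t$ mix $\pi_*$ at each information set with the uniform distribution, which gets weight $\tau_t=1/\ln(t+2)$. Set $\hat\pi_t=\check\pi_t=\pi_t$ after every history. We disregard the parts of the tree that follow initial nodes of probability zero, since their counts stay at zero.

The probability $q_t(v)$ of reaching node $v$ at date $t$ is a nonzero polynomial in $\tau_t$. So it is asymptotic to $C(\ln t)^{-d}$ for some $C>0$ and $d\ge0$, and $\sum_{n<t}q_n(v)\sim tq_t(v)\to\infty$. For independent events whose probabilities have a divergent sum, the number that have occurred is almost surely asymptotic to its mean (Durrett, 1991). Hence $\kappa_t(v)/(tq_t(v))\to1$ almost surely. By Egorov's theorem, the convergence is uniform, for all $v$, on some event $\Omega$ of positive probability.

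Let every player reject as soon as $\zeta_t$ is not the beginning of a history in $\Omega$. Until then, player $i$ is sure that his rivals play $\pi_*^{-i}$; afterwards he believes the empirical frequencies. Since $q_t((x,a))=q_t(x)\pi_t(a)$, the following holds uniformly over unrejected histories: all counts tend to infinity, and

$$\frac{\kappa_t((x,a))}{\kappa_t(x)}\sim\pi_t(a)\sim\frac{\kappa_t(a)}{\kappa_t(h(x))}.\tag{6.1}$$

The last ratio is a weighted average of ratios of the first kind.

We now check the assumptions. Since $\pi_t\to\pi_*$, (6.1) gives strong asymptotic empiricism. Since $\pi_*$ is Nash, (2.2) holds for some $\epsilon_t\to0$. By (6.1) and $\pi_t(a)\ge(1-\tau_t)\pi_*(a)$, the inequalities of both tests hold with coefficient $1/2$ from some date $N$ on. As $\kappa_t(x)<t$, we may take $c_n=0$ for $n<N$ and $c_n=1/2$ otherwise.

For MME, let $\nu_k$ be the smaller of $\lfloor\sqrt k\rfloor$ and the least count of any action on any unrejected history at a date $t>k$. This sequence is nondecreasing, unbounded, and $o(k)$. Since $\kappa_t(h)<t$, condition (b) never holds before rejection.

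On $\Omega$, no player rejects and $\check\pi_t\to\pi_*$. ∎

## 7. Stability of outcomes

FK's Proposition 8.1 is a variant of the main theorem for outcomes. Experiments are limited by calendar time, meaning that $\eta_t$ replaces $\eta_{\kappa_t(h)}$. Instability of an outcome $\rho_*$ is defined with $\|\rho(\cdot|\check\pi_t)-\rho_*\|$ in place of $\|\check\pi_t-\pi_*\|$. The claim is that non-Nash outcomes are unstable.

Their argument bounds transition frequencies from below only along a subsequence of dates. But MME forces experiments at $h$ only if condition (a) holds on dates when $h$ is reached, and the subsequence may miss those dates. The following example shows that the gap cannot be closed.

**Example 7.1.** Player 1 chooses In or Out. After Out, player 2 chooses In or Out, and Out–Out ends the game. If player $i\in\{1,2\}$ enters, player 4 chooses Left or Right. Then $i$ chooses stop or go, and after go he chooses stop or go once more. Stopping ends the game. After a second go, player 3 names player 1 or player 2.

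Player 3 has a single information set, and all other information sets are singletons. An entrant gets $2$ if he is named and $-1$ otherwise. All other payoffs are zero. Out–Out is not a Nash outcome: one of players 1 and 2 is named with probability at least $1/2$, and he earns at least $1/2$ from In, go, go.

*Play* follows a fixed schedule, and all players reject if it ever departs from the schedule. The first 17 dates visit the 17 terminal nodes once each. Later play is Out–Out, except that players 1 and 2 take turns entering on dates that are perfect squares.

Divide each player's later entries into blocks of length at least two, in which player 4 alternately plays always Left and always Right. Make each block so long that, at its end, the action not in use has followed this player's entries fewer than $\sqrt k$ times, where $k$ is his total number of entries so far. The entrant plays go, stop on the first entry of every block after the first. On his other entries in the blocks he stops at once. At information sets that the schedule does not reach on a given date, behavior is uniform, except that player 2 plans Out.

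*Beliefs* are point masses at the empirical frequencies (arbitrary before a first visit), except that players 1 and 2 are each sure that player 3 will name the other. Player 3 moves only finitely often, so beliefs are strongly asymptotically empirical. Both tests are satisfied with $c_n=0$ for $n\le17$ and $c_n=1$ otherwise.

*Myopia* holds if we let $\check\pi_t$ agree with $\hat\pi_t$ except that both players choose Out. Out is optimal given their beliefs, and players 3 and 4 are indifferent. Entry is a permitted experiment with $\eta_t=17+\lfloor\sqrt t\rfloor$.

*MME* holds with $\beta=1/2$, $\delta_0=1$, and $\delta_k=1/\sqrt k$. Put $\nu_k=0$ for $k\le17$. For larger $k$, let $\nu_k$ be the minimum of $\lfloor\sqrt k\rfloor$ and the counts $\kappa_k(a)$ of the actions that the schedule uses infinitely often. Condition (b) can then hold only after date 17, and only at an information set $h$ where an entrant makes his second choice between stop and go. On dates when $h$ is not reached, each action there has probability $1/2$. On dates when it is reached, a block has just begun. The entrant's preceding information set has then been visited fewer than $\sqrt k=k\delta_k$ times, so condition (a) fails.

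Thus all the hypotheses of FK's Proposition 8.1 hold. Yet with probability one no player rejects, and $\check\pi_t$ induces Out–Out at every date.

## 8. Concluding remark

The proof of Proposition 6.1 uses empiricism, inequality (2.2), and MME only for one player who has a profitable deviation. Of his rivals it asks only that they limit their experiments and run own-action-independence tests. FK are skeptical of their theorem as a foundation for Nash equilibrium, because it needs many assumptions and because learning off the path may be very slow. We have shortened the list of assumptions, but nothing here bears on the speed of learning.

## References

Durrett, R. (1991), *Probability: Theory and Examples*, Wadsworth, Pacific Grove, California.

Fudenberg, D., and K. He (2026), "Patient learning in endogenous environments," arXiv:2611.37896.

Fudenberg, D., and D. Kreps (1994), "Learning in extensive-form games, II: Experimentation and Nash equilibrium," mimeo.

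Fudenberg, D., and D. Kreps (1995), "Learning in extensive-form games, I: Self-confirming equilibria," *Games and Economic Behavior*, Vol. 8, 20–55.

Fudenberg, D., and D. Levine (1993a), "Self-confirming equilibrium," *Econometrica*, Vol. 61, 523–546.

Fudenberg, D., and D. Levine (1993b), "Steady state learning and Nash equilibrium," *Econometrica*, Vol. 61, 547–574.
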